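# SECOND-ORDER CONDITIONS FOR A CONTINUUM OF CONSTRAINTS. THE NEGATIVE SPECTRUM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. At a minimum with finitely many constraints, some Lagrange multiplier gives a Hessian of bounded index. We determine what replaces this fact for problems in Hilbert space with finitely many equalities and with inequalities indexed by $t\in[0,1]^d$, whose Hessians are of class $C^s$ in $t$. Let $\nu_N$ be the modulus of the $N$th negative eigenvalue of the Lagrangian Hessian on the kernel of the first derivatives. For each nonincreasing sequence $a_N\ge0$ with $\sum N^{2s/d}a_N^2<\infty$ we construct a problem in which every normalized multiplier has $\nu_N\ge a_N$ for all $N$. No other nonincreasing sequence can be forced in this way. Moreover, without normality assumptions, a single multiplier always has $\nu_N=O(N^{-1/2-s/d})$. Thus a $p$-summable negative spectrum is guaranteed exactly when $p>2d/(d+2s)$.

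## 1. INTRODUCTION

**1.** Let $X$ be a real Hilbert space and $T=[0,1]^d$. Our subject is the problem

$$
f(x)\to\min,\qquad G(x)=0\in R^k,\qquad F(x,t)\le0\quad\forall t\in T. \tag{1.1}
$$

Its Lagrange function is

$$
\mathcal L(x,\lambda)=\lambda^0f(x)+\langle y,G(x)\rangle+\int F(x,t)\,d\mu(t),\qquad \lambda=(\lambda^0,y,\mu),
$$

where $\lambda^0\ge0$, $y\in R^k$ and $\mu$ is a nonnegative measure. At a local minimum $x_0$, let $\Lambda$ be the set of those $\lambda$ for which

$$
\frac{\partial\mathcal L}{\partial x}(x_0,\lambda)=0,\qquad \int F(x_0,t)\,d\mu=0,\qquad |\lambda|:=\lambda^0+|y|+\mu(T)=1 .
$$

Put $A_\lambda=\frac{\partial^2\mathcal L}{\partial x^2}(x_0,\lambda)$. Let $Z$ be the common kernel of $f'(x_0)$, $G'(x_0)$ and all $F'_x(x_0,t)$, and set

$$
\nu_N(\lambda)=\min\{\varepsilon\ge0:\ \operatorname{ind}_Z(A_\lambda+\varepsilon I)<N\}. \tag{1.2}
$$

Here $\operatorname{ind}_Z$ is the negative index of a form on $Z$. Thus $\nu_1\ge\nu_2\ge\dots$ are the moduli of the negative eigenvalues given by the minimax principle.

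**2.** For problems with finitely many constraints, Milyutin [2] showed that the second-order necessary conditions need only multipliers of finite index. Arutyunov [1, Theorem 3.1] bounded this index by the number of constraints, at abnormal points as well as normal ones. Refinements and extensions are given in [5, 6]. The topology of the underlying systems of quadratic forms was studied in [3, 4], and a metric criterion for their solvability was found in [8].

In [1] the finite dimension of the image space is singled out as the main restriction. Second-order conditions for (1.1) are well developed [7], but they maximize over all multipliers and do not estimate the numbers (1.2). We ask how much of the index theorem survives for (1.1).

**3.** Suppose that $t\mapsto F''_{xx}(x_0,t)$ is of class $C^s$, $s>0$, in the operator norm. Put

$$
\sigma=s/d,\qquad \alpha=\sigma+1/2 .
$$

In §3 we realize every nonincreasing sequence $a_N\ge 0$ with $\sum N^{2\sigma}a_N^2<\infty$ as a lower bound for $\nu_N(\lambda)$, valid for all $\lambda\in\Lambda$. A variant of the example shows that the finite index is lost even for $C^\infty$ data.

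The other two results show that this lower bound is sharp. In §4 we find one multiplier with $\nu_N(\lambda)\le\text{const}\cdot N^{-\alpha}$ for all $N$. In §5 we prove that $\sum N^{2\sigma}(\inf_\Lambda\nu_N)^2$ is always finite.

For comparison, reduction to $N$ constraints by approximation in $t$ costs an error of order $N^{-\sigma}$ and produces a multiplier that depends on $N$. Note also that for $s>d/2$ the critical exponent $1/\alpha$ is less than one. The required estimate is then not preserved by convex combinations, even up to a constant. Our proofs are therefore topological.

We borrow several ideas. Sets of pairs (multiplier, vector) on which a form is positive were used by Agrachev [3]. The passage from Hessian estimates to the vanishing of homology is that of Andreotti and Frankel [9]. Lemma 2.1 uses power regularizers [10] and the device of Pesenti and Vladu [11, Lemma 4.2] of discarding heavy coordinates and large singular values. It combines them with piecewise polynomial approximation, as in the theory of integral operators [12], where the exponent $\alpha$ also occurs. The exhaustion by finite-dimensional subspaces follows [1].

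## 2. NOTATION. AUXILIARY LEMMAS

**1.** Throughout, $f$, $G$ and $x\mapsto F(x,\cdot)\in C(T)$ are twice continuously differentiable near $x_0$. The point $x_0$ is a local minimum of (1.1) on every finite-dimensional subspace containing it. This includes minima in the finite topology of [1]. We write $A[x]^2=\langle Ax,x\rangle$.

Let $r$ be the largest integer less than $s$. A function on $T$ with values in a Banach space is of class $C^s$ if it has continuous derivatives up to order $r$, and those of order $r$ are Hölder with exponent $s-r$. Its norm $\|\cdot\|_s$ is the largest of the corresponding suprema and Hölder constants. We set $A(t)=F''_{xx}(x_0,t)$ and assume that, for some $L>0$,

$$
\|A\|_s\le L,\qquad\|f''(x_0)\|\le L,\qquad\|G''(x_0)\|\le L. \tag{2.1}
$$

The letters $C$ and $c$ denote positive constants that depend only on $d,s,k$. We put $D_j=4^{jd}$. Homology has coefficients in $\mathbb Z_2$.

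Let $\mathcal K$ consist of those $h$ for which $f'(x_0)h\le0$, $G'(x_0)h=0$, and

$$
\exists\,\tau_0>0:\quad F(x_0,t)+\tau_0F'_x(x_0,t)h\le0\quad\forall t\in T .
$$

For finitely many constraints this is the critical cone of [1].

**2.** Let $T'\subset T$ be finite. We identify signed measures on $T'$ with vectors of $R^{T'}$ and put $\Delta=\{\mu\ge0:\mu(T)\le1\}$.

**Lemma 2.1.** *There are continuous concave functions $2\ge\omega_0\ge\omega_1\ge\dots\ge1$ on $\Delta$, smooth in its interior, with the following property. Let $\mu\in\operatorname{int}\Delta$ and $j\ge0$, and let $u$ be a function on $T$ with values in a Hilbert space and $\|u\|_s\le1$. Then*

$$
\Big|\int u\,d\xi\Big|^2\le-C_0D_j^{-2\alpha}\,\omega_j''(\mu)[\xi]^2 \tag{2.2}
$$

*for all $\xi$ in a subspace of $R^{T'}$ of codimension at most $C_0D_j$. Here $C_0$ depends only on $d$ and $s$.*

*Proof.* Partition $T$ into $D_l$ cubes of side $4^{-l}$. On each cube take the tensor Bernstein polynomials of degree $r$ in each variable, extended by zero. This gives $m_l=(r+1)^dD_l$ linearly independent functions $b_{li}\ge0$. Their sum is $1$, and each has integral $1/m_l$. Put $\gamma=\min(1/2,\sigma/3)$, $\theta=4^{-\gamma d}$, and

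$$
p_{li}=\int b_{li}\,d\mu+\frac1{m_l},\qquad S_l=\frac1{m_l}\sum_i(m_lp_{li})^{1-\gamma},\qquad \omega_j=1+\frac{1-\theta}{2\theta}\sum_{l>j}\theta^{l-j}S_l .
$$

The $S_l$ are concave, and $0\le S_l\le2$ because $\sum_ip_{li}\le2$. The series also converges uniformly on bounded subsets of the complex domain $\operatorname{Re}\mu_t>0$. Hence it is smooth in $\operatorname{int}\Delta$ and can be differentiated termwise.

Subdivision of Bernstein polynomials gives $b_{li}=\sum_{i'}c_{ii'}b_{l+1,i'}$ with $c_{ii'}\ge0$. Summing and integrating these identities, we get $\sum_ic_{ii'}=1$ and $\sum_{i'}c_{ii'}=m_{l+1}/m_l$. Jensen's inequality now yields $S_l\ge S_{l+1}$, and so $\omega_j\ge\omega_{j+1}$.

Let $u_l$ be the piecewise Taylor polynomial of $u$ of order $r$ on the cubes of level $l$. Then $|u-u_l|\le CD_l^{-\sigma}$. By the equivalence of norms on polynomials,

$$
u_l-u_{l-1}=\sum_ib_{li}u_{li},\qquad |u_{li}|\le CD_l^{-\sigma}.
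$$

Write $\xi_{li}=\int b_{li}\,d\xi$. First impose the $m_j$ conditions $\xi_{ji}=0$, which give $\int u_j\,d\xi=0$.

For $l>j$ put $K_l=\theta^{l-j}D_j$, and require $\xi_{li}=0$ whenever $p_{li}>1/K_l$. These are at most $2K_l$ conditions. The operator $(z_i)\mapsto\sum_i z_i\sqrt{p_{li}}\,u_{li}$ has squared Hilbert–Schmidt norm at most $CD_l^{-2\sigma}$. Its squared norm is therefore at most $CD_l^{-2\sigma}/K_l$ on a subspace of codimension at most $K_l$. Require $(\xi_{li}/\sqrt{p_{li}})_i$ to lie in this subspace. The total number of conditions is at most $m_j+3\sum_l K_l\le CD_j$. Under them,

$$
\begin{aligned}
\Big|\sum_i\xi_{li}u_{li}\Big|^2&\le CD_l^{-2\sigma}K_l^{-1-\gamma}\sum_i\xi_{li}^2\,p_{li}^{-1-\gamma}\\
&\le-CD_l^{\gamma-2\sigma}K_l^{-1-\gamma}S_l''[\xi]^2\le-CD_j^{-2\alpha}\theta^{2(l-j)}S_l''[\xi]^2 .
\end{aligned}
$$

The last step uses $2\sigma-\gamma\ge\gamma(3+\gamma)$. Summing over $l>j$ by the Cauchy–Schwarz inequality with weights $\theta^{l-j}$, we obtain (2.2). $\square$

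**3.** In the rest of this section, and in the proofs in §§4 and 5, we assume that $f(x_0)=0$, $L=1$ and $\dim Z\ge2$. The last condition is achieved by adding two variables on which the data do not depend.

Fix $h\in\mathcal K$ with $|h|\le1$, and $\eta\in(0,1]$. Let $W\ni h$ be a finite-dimensional subspace for which $M=W\cap Z$ has dimension $n\ge2$. Let $S$ be the unit sphere of $M$, and define $\nu_N^M$ by (1.2) with $M$ in place of $Z$. Let $\ell(\lambda)$ be the orthogonal projection onto $W$ of the gradient of $\mathcal L(\cdot,\lambda)$ at $x_0$. Put

$$
\kappa(\lambda)=(\lambda^0+\mu(T))^2+|y|^2,\qquad q_\lambda(v)=A_\lambda[v]^2+\eta^{-1}\langle A_\lambda h,v\rangle^2 .
$$

For $\delta\in(0,1)$ and a finite $T'$, define an open set $\mathcal O\subset R^m=R\times R^k\times R^{T'}$ of approximate multipliers by

$$
\begin{gathered}
\lambda^0>0,\qquad\mu_t>0\ \ (t\in T'),\qquad 1/16<\kappa(\lambda)<1/2,\\
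|\ell(\lambda)|^2<\delta^2,\qquad\int F(x_0,t)\,d\mu>-\delta,\qquad A_\lambda[h]^2>-2\eta .
\end{gathered} \tag{2.3}
$$

On $\mathcal O$ we have $1/4<|\lambda|<1$, and hence $\|A_\lambda\|\le1$.

**Lemma 2.2.** *Take a net $(W_i,\delta_i,T_i')$ such that $\delta_i\to0$ and every vector of $X$ eventually lies in $W_i$. Choose $\lambda_i$ in the corresponding sets $\mathcal O$. Then some $\lambda\in\Lambda$ satisfies*

$$
A_\lambda[h]^2\ge-8\eta,\qquad\nu_N(\lambda)\le4\limsup_i\nu_N^{M_i}(\lambda_i)\quad\forall N .
$$

*Proof.* A weak* cluster point $\bar\lambda$ satisfies the stationarity and complementarity conditions, with $|\bar\lambda|\ge1/4$ and $A_{\bar\lambda}[h]^2\ge-2\eta$. The inequality $\nu_N\le\varepsilon$ says that the maximum of the form on the unit sphere of each $N$-dimensional subspace is at least $-\varepsilon$. For a fixed subspace of $Z$ this passes to the limit. Take $\lambda=\bar\lambda/|\bar\lambda|$. $\square$

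The minimality of $x_0$ is used only in the next lemma.

**Lemma 2.3.** *For any $W$ and $\delta$ there are a finite set $T'$, a closed $(n-1)$-manifold $\Sigma$ and a continuous mapping $(\lambda,v):\Sigma\to\mathcal O\times S$ such that $v$ has degree one modulo $2$ and $q_\lambda(v)>-\delta$ on $\Sigma$.*

*Proof.* Choose a smooth function $\zeta:R\to[0,2/\eta]$ equal to $2/\eta$ on $(-\infty,-2\eta]$ and to $0$ on $[-\eta,\infty)$. Put $\beta=(1+2/\eta)^2+1$. Let $\mathcal B$ be a closed ball about zero in $W\times R$ whose radius exceeds $1+2/\eta+\beta\delta^{-2}|\ell(\lambda)|$ whenever $|\lambda|\le1$. For $(v,w,\chi)\in S\times\mathcal B$ set

$$
x=x_0+\tau(v+\chi h)+\tau^2w .
$$

If $\tau>0$ is small, none of these points is feasible with $f(x)<0$. So for each of them there is $\lambda$, with $\lambda^0\ge0$ and finitely supported $\mu\ge0$, such that

$$
\mathcal L(x,\lambda)>-\tau^3(\lambda^0+\mu(T)). \tag{2.4}
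$$

Indeed, take $(0,G(x),0)$, or a unit mass at a violated inequality, or $(1,0,0)$. Condition (2.4) is open, and it is convex and positively homogeneous in $\lambda$. A partition of unity gives a smooth choice $\lambda(v,w,\chi)$ supported on one finite set $T'$. After a small perturbation and a normalization, we have $\lambda^0>0$, all $\mu_t>0$, and $\kappa(\lambda)=1/4$. Using this choice, define

$$
\Phi(v,w,\chi)=\big(w+\beta\delta^{-2}\ell(\lambda),\ \chi-\zeta(A_\lambda[h]^2)\big).
$$

Consider a zero of $\Phi$; there $0\le\chi\le2/\eta$. Put $\bar F=\int F(x_0,t)\,d\mu\le0$. Since $v\in Z$, we have, uniformly in the parameters,

$$
\mathcal L(x,\lambda)=\bar F+\tau\chi\langle\ell,h\rangle+\tau^2\Big(\langle\ell,w\rangle+\tfrac12A_\lambda[v+\chi h]^2\Big)+o(\tau^2).
$$

Also $\langle\ell,h\rangle\le-\bar F/\tau_0$, because $h\in\mathcal K$. Thus for small $\tau$ the first two terms total at most $\bar F/2$, and (2.4) gives

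$$
\tau^{-2}|\bar F|+2\beta\delta^{-2}|\ell|^2<A_\lambda[v+\chi h]^2+\delta\le\beta. \tag{2.5}
$$

Hence $|\ell|<\delta$, and $|\bar F|<\delta$ if $\tau$ is small.

If $A_\lambda[h]^2\le-2\eta$, then $\chi=2/\eta$ and $A_\lambda[v+\chi h]^2\le1-4/\eta\le-3$. This contradicts (2.5), so $\lambda\in\mathcal O$. Further, $\chi>0$ only if $A_\lambda[h]^2<-\eta$. Therefore

$$
-\delta<A_\lambda[v+\chi h]^2\le A_\lambda[v]^2+2\chi\langle A_\lambda h,v\rangle-\eta\chi^2\le q_\lambda(v).
$$

By compactness, the conditions $\lambda\in\mathcal O$ and $q_\lambda(v)>-\delta$ persist on $\Sigma=\Phi^{-1}(e)$, where $e$ is a regular value close to zero. The linear homotopy from $\Phi$ to the projection onto $\mathcal B$ omits $e$ on $S\times\partial\mathcal B$. So $\Sigma$ is a closed manifold cobordant in $S\times\mathcal B$ to $S\times\{e\}$, which gives the degree. $\square$

**4.** Let $E\subset R^m$ consist of the vectors $(0,0,\xi)$ with $\xi(T)=0$. Its codimension is $k+2$. We write $\xi\in E$ and $A_\xi=\int A(t)\,d\xi$. Below, $V$ is either $S$ or $M$, and second derivatives on $R^m\times V$ are taken along geodesics.

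**Lemma 2.4.** *Let finitely many functions $g_i$ be smooth on $\mathcal O\times V$ and continuous on its closure. Let $\Omega=\{g_i<0\ \forall i\}\subset\mathcal O\times V$ be bounded, and let $e$ be a positive integer. Suppose that at each $(\lambda,v)\in\Omega$ there is a subspace of pairs $(\xi,u)\in E\times T_vV$, of dimension at least $m+e$, on which all the forms $g_i''$ are nonnegative and one of them is positive whenever $u\ne0$. Then $H_a(\Omega)=0$ for $a>\dim V-e$.*

*Proof.* Add to the $g_i$ the functions defining (2.3). Their Hessians are nonnegative on $E$. The function $\Theta=-\sum\log(-g_i)$ is proper and bounded below on $\Omega$, and

$$
\Theta''=\sum g_i''/|g_i|+\sum(g_i')^2/g_i^2 .
$$

The second sum includes $\sum\xi_t^2/\mu_t^2$. So $\Theta''$ has at least $m+e$ positive eigenvalues everywhere. These properties persist for a Morse function close to $\Theta$ in the Whitney $C^2$ topology. Its indices are at most $\dim V-e$, so $\Omega$ has the homotopy type of a cell complex of at most that dimension. $\square$

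## 3. AN ESTIMATE FROM BELOW FOR THE NEGATIVE SPECTRUM

**Theorem 3.1.** *Let $a_1\ge a_2\ge\dots\ge0$ and $0<\|a\|^2:=\sum N^{2\sigma}a_N^2<\infty$. There is a problem (1.1) with $k=0$, with $f$ linear and $F$ of degree two in $x$, such that:*

*(i) zero is a strict global minimum, and (2.1) holds there with $L\le C\|a\|$;*

*(ii) the constraints are regular, in that $F'_x(0,t)\bar x=-1$ for some $\bar x$ and all $t$;*

*(iii) $\nu_N(\lambda)\ge a_N$ for all $\lambda\in\Lambda$ and all $N$.*

*Proof.* **Step 1.** The example in §1 of [1] is built on the square of a complex number. We replace this square by the cyclic convolution $z*z$ on $\mathbb C^{D_j}$, regarded as a real space. Let $Q_{ji}$, $1\le i\le2D_j$, be the real and imaginary parts of its coordinates. Then $|Q_{ji}(z)|\le|z|^2$. With $\hat z$ the discrete Fourier transform, Parseval's identity gives

$$
\sum_iQ_{ji}(z)^2=\frac1{D_j}\sum|\hat z|^4\ge\Big(\frac1{D_j}\sum|\hat z|^2\Big)^2=|z|^4. \tag{3.1}
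$$

**Step 2.** By [13], there is a nonzero real function $\psi\in C^{r+1}(R)$, supported in $[0,2^b]$ for some positive integer $b$, such that the functions $\psi(2^lt-i)$, $l,i\in\mathbb Z$, are mutually orthogonal in $L^2$. To the grid cube of side $4^{-j-1}$ with lowest corner $t^*$ attach the function

$$
\prod_{e=1}^d\psi\big(2^b4^{j+1}(t_e-t_e^*)\big),
$$

which is supported in that cube.

Choose $2D_j$ such cubes in the half $t_1\le1/2$ of $T$. From each attached function subtract its translate by $1/2$ in $t_1$, and call the results $\psi_{ji}$. They are mutually orthogonal, and $\|\psi_{ji}\|_{L^2}^2=c/D_j$. For fixed $j$ their supports do not overlap.

On the Hilbert sum $H=\bigoplus_{j\ge0}\mathbb C^{D_j}$ put

$$
Q(z,t)=C_1\|a\|\sum_jD_j^{-\sigma}\sum_i\psi_{ji}(t)\,Q_{ji}(z_j),
$$

where $C_1$ is chosen below. The operator of this form is block diagonal. For $e\le r+1$, the derivatives of order $e$ of its $j$th block have norm at most $CC_1\|a\|4^{j(e-s)}$. Hence the sum converges in $C^r$. Moreover,

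$$
\min\big(4^{j(r-s)},\,4^{j(r+1-s)}|t-t'|\big)\le|t-t'|^{s-r},
$$

so its $C^s$ norm is at most $CC_1\|a\|$.

The values of $Q(z,\cdot)$ on the two halves of $T$ are opposite. By orthogonality and (3.1),

$$
\max_tQ(z,t)\ge\|Q(z,\cdot)\|_{L^2}\ge cC_1\|a\|\Big(\sum_jD_j^{-2\alpha}|z_j|^4\Big)^{1/2}.
$$

Let $w_0=a_1$ and $w_j=a_{D_{j-1}}$ for $j\ge1$. By monotonicity, $\sum D_j^{2\alpha}w_j^2\le C\|a\|^2$. If $C_1=C_1(d,s)$ is large, the Cauchy–Schwarz inequality gives

$$
\max_tQ(z,t)>\sum_jw_j|z_j|^2\qquad\forall z\ne0. \tag{3.2}
$$

**Step 3.** For $x=(x^0,z)\in R\times H$ set

$$
f(x)=x^0,\qquad F(x,t)=Q(z,t)-\sum_jw_j|z_j|^2-x^0 .
$$

By (3.2), every feasible $x\ne0$ has $x^0>0$. This proves (i), and (ii) holds with $\bar x=(1,0)$.

Here $Z=H$, and $\lambda\in\Lambda$ means that $\lambda^0=\mu(T)=1/2$. Thus

$$
A_\lambda[z]^2=2\int Q(z,t)\,d\mu-\sum_jw_j|z_j|^2 .
$$

The integral changes sign when $z$ is multiplied by $\sqrt{-1}$. It is therefore nonpositive on a real $D_j$-dimensional subspace of the $j$th block, and $\nu_{D_j}(\lambda)\ge w_j$. Given $N$, take the least $j$ with $D_j\ge N$. Then $\nu_N(\lambda)\ge w_j\ge a_N$. $\square$

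*Remark.* Replace the coefficients $C_1\|a\|D_j^{-\sigma}$ by $D_j^{-j}$, and take $w_j=c\,2^{-j}D_j^{-j-1/2}$ with $c$ small. Then (3.2) still holds, the data are of class $C^\infty$, and every multiplier has infinite index. So the theorems of [1] and [2] do not extend even to smooth regular constraints indexed by an interval.

## 4. SECOND-ORDER NECESSARY CONDITIONS. ONE MULTIPLIER FOR ALL $N$

**Theorem 4.1.** *Under the assumptions of §2.1, for every $h\in\mathcal K$ and $\eta\in(0,1]$ there is $\lambda\in\Lambda$ such that*

$$
A_\lambda[h]^2\ge-\eta L|h|^2,\qquad\nu_N(\lambda)\le CL\eta^{-1}N^{-\alpha}\quad\forall N\ge1. \tag{4.1}
$$

*In particular, the set $\Lambda_s=\{\lambda\in\Lambda:\sup_NN^\alpha\nu_N(\lambda)<\infty\}$ is nonempty, and*

$$
\sup_{\lambda\in\Lambda_s}\frac{\partial^2\mathcal L}{\partial x^2}(x_0,\lambda)[h]^2\ge0\qquad\forall h\in\mathcal K .
$$

We sort the multipliers that violate the estimate by the last scale at which they do so. The resulting sets will turn out to be unable to carry the cycle of Lemma 2.3.

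*Proof.* **Step 1.** Assume $|h|\le1$ and put

$$
\varepsilon_j=B\eta^{-1}D_j^{-\alpha},\qquad N_j=N_0D_j,\qquad N_0=\lceil3C_0\rceil+k+6,
$$

where $B=B(d,s)$ will be large. Note that $\varepsilon_{j+1}\le\varepsilon_j/2$. Fix $W$, choose $J$ with $N_J\ge n$, and let $\delta<\min(1,\varepsilon_J/4)$. Take $T'$ and $\Sigma$ from Lemma 2.3.

Choose a smooth nonincreasing function $\varphi$ that equals $1$ on $(-\infty,-2]$, vanishes on $[-1,\infty)$, is convex on $[-3/2,\infty)$, and has $\varphi(-3/2)=1/2$. Let $\bar A_\lambda$ be the compression of $A_\lambda$ to $M$, and set

$$
\Psi_j(\lambda)=\operatorname{tr}\varphi(\bar A_\lambda/\varepsilon_j).
$$

We shall prove that

$$
\exists\lambda\in\mathcal O:\qquad\Psi_j(\lambda)\le2N_j\quad\forall j\ge0. \tag{4.2}
$$

For $0\le j\le J$, let $\Omega_j\subset\mathcal O\times S$ be the set on which the following three functions are negative:

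$$
g_j^1=(3-\omega_j)N_j-\Psi_j,\qquad g_j^2=\Psi_{j+1}-2N_{j+1}-N_j\omega_j,\qquad g_j^3=-q_\lambda(v)-\tfrac14\varepsilon_j\omega_j .
$$

On $\Omega_j$ we have

$$
\Psi_j>N_j,\qquad\Psi_{j+1}<3N_{j+1},\qquad q_\lambda(v)>-\varepsilon_j/2. \tag{4.3}
$$

Suppose that (4.2) is false. For a point $(\lambda,v)$ in the image of $\Sigma$, take the largest $j$ with $\Psi_j(\lambda)>2N_j$. It exists and is less than $J$, since $\Psi_j\le n$. Then $(\lambda,v)\in\Omega_j$. As $v$ has odd degree,

$$
H_{n-1}(\Omega_0\cup\dots\cup\Omega_J)\ne0. \tag{4.4}
$$

**Step 2.** Fix $(\lambda,v)\in\Omega_j$. Let $\{e_a\}$ be an orthonormal eigenbasis of $\bar A_\lambda$. The formula for the derivative of a matrix function [14, §V.3] gives

$$
\Psi_j''[\xi]^2=\varepsilon_j^{-2}\sum_{a,b}c^j_{ab}\langle A_\xi e_a,e_b\rangle^2 .
$$

Here $c^j_{ab}$ is the divided difference of $\varphi'$ at the corresponding eigenvalues of $\bar A_\lambda/\varepsilon_j$. In particular, $|c^j_{ab}|\le\max|\varphi''|$.

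Let $P$ project onto the eigenvectors whose eigenvalues are below $-\frac32\varepsilon_{j+1}$. By (4.3), $\operatorname{rank}P\le2\Psi_{j+1}<6N_{j+1}$. If $Pe_a=Pe_b=0$, then $c^j_{ab}=0$ and $c^{j+1}_{ab}\ge0$. Consequently

$$
\Psi_j''[\xi]^2\le C\varepsilon_j^{-2}\|A_\xi P\|_{HS}^2,\qquad\Psi_{j+1}''[\xi]^2\ge-C\varepsilon_j^{-2}\|A_\xi P\|_{HS}^2 .
$$

Apply Lemma 2.1 to $A(t)P/\sqrt{6N_{j+1}}$, with values in the Hilbert–Schmidt operators. After imposing at most $C_0D_j$ linear conditions on $\xi$, we have

$$
\varepsilon_j^{-2}\|A_\xi P\|_{HS}^2\le-CB^{-2}N_j\,\omega_j''[\xi]^2 .
$$

If $B$ is large, both $(g_j^1)''$ and $(g_j^2)''$ are nonnegative for these $\xi$.

**Step 3.** By (4.3), more than $N_j$ eigenvalues of $\bar A_\lambda$ lie below $-\varepsilon_j$. Let $u$ belong to the span of their eigenvectors and be orthogonal to $v$ and to $A_\lambda h$. Such vectors form a space of dimension at least $N_j-2$. Require also $\langle A_\xi h,v\rangle=0$, and put

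$$
x=v+\eta^{-1}\langle A_\lambda h,v\rangle h,\qquad |x|\le2/\eta .
$$

The geodesic with velocity $(\xi,u)$ is $(\lambda+\tau\xi,\ v+\tau u-\frac12\tau^2|u|^2v+\dots)$. Differentiating along it and using (4.3), we find

$$
\begin{aligned}
(g_j^3)''&=-2A_\lambda[u]^2+2q_\lambda(v)|u|^2-4\langle A_\xi x,u\rangle-\tfrac14\varepsilon_j\omega_j''[\xi]^2\\
&\ge\tfrac12\varepsilon_j|u|^2-8\varepsilon_j^{-1}|A_\xi x|^2-\tfrac14\varepsilon_j\omega_j''[\xi]^2 .
\end{aligned}
$$

Apply Lemma 2.1 to $\eta A(t)x/2$. After at most $C_0D_j$ further conditions on $\xi$,

$$
|A_\xi x|^2\le-4C_0B^{-2}\varepsilon_j^2\,\omega_j''[\xi]^2 .
$$

So $(g_j^3)''\ge\varepsilon_j|u|^2/2$ once $B^2\ge128C_0$.

**Step 4.** Let $I\subset\{0,\dots,J\}$ be nonempty, let $j=\max I$, and put $\Omega_I=\bigcap_{i\in I}\Omega_i$. For $i<j$ we have $\varepsilon_j\omega_j\le\varepsilon_i\omega_i$. Hence $\Omega_I$ is defined by the functions $g_i^1,g_i^2$, $i\in I$, and the single function $g_j^3$.

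Use Step 2 for every $i\in I$, and Step 3 for $j$. Including the condition $\xi\in E$, we impose at most $k+3+3C_0D_j$ linear conditions in $R^m$. The admissible pairs $(\xi,u)$ thus form a space of dimension at least

$$
m-(k+3+3C_0D_j)+N_j-2\ge m+D_j\ge m+|I| .
$$

Lemma 2.4 gives $H_{n-|I|}(\Omega_I)=0$. These groups make up all the terms of total degree $n-1$ on the first page of the Mayer–Vietoris spectral sequence of the cover $\{\Omega_j\}$. This contradicts (4.4) and proves (4.2).

For $\lambda$ as in (4.2), we have $\nu_N^M(\lambda)\le2\varepsilon_j$ whenever $N>2N_j$. Also $\nu_N^M(\lambda)\le1$. Therefore $\nu_N^M(\lambda)\le C\eta^{-1}N^{-\alpha}$ for all $N$, with $C$ independent of $W$ and $\delta$. It remains to apply Lemma 2.2 and replace $\eta$ by $\eta/8$. $\square$

*Remark.* In Theorem 3.1 take $a_1=\dots=a_N=N^{-\alpha}$, followed by zeros. Then $\|a\|\le1$. So for $h=0$, $\eta=1$ the bound (4.1) is exact up to a constant for each $N$, even if the multiplier is allowed to depend on $N$.

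**Corollary 4.1.** *Fix $d,s$ and $p>0$. Every problem satisfying the assumptions of §2.1 has a multiplier $\lambda\in\Lambda$ with $\sum\nu_N(\lambda)^p<\infty$ if and only if $p>2d/(d+2s)$.*

*Proof.* For $p>1/\alpha$ use Theorem 4.1. For $p\le1/\alpha$ use Theorem 3.1 with $a_N=(N\log(N+1))^{-\alpha}$. Here $\|a\|<\infty$ because $2\alpha>1$, while $\sum a_N^p=\infty$. $\square$

## 5. DESCRIPTION OF ALL LOWER BOUNDS

Theorem 4.1 leaves open whether every multiplier could have $\nu_N\ge cN^{-\alpha}$ for all $N$. We now exclude this, and show that the condition on the sequence in Theorem 3.1 is necessary. Put $\nu_N^*=\inf_{\lambda\in\Lambda}\nu_N(\lambda)$.

**Theorem 5.1.** *Under the assumptions of §2.1,*

$$
\sum_{N\ge1}N^{2\sigma}(\nu_N^*)^2\le CL^2. \tag{5.1}
$$

*Proof.* **Step 1.** Take $h=0$ and $\eta=1$, and let $N_j$ be as in §4. Fix $J$ with $\nu^*_{N_J}>0$; if there is none, (5.1) is clear. For $j\le J$ put

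$$
w_j=\nu^*_{N_j}/5,\qquad\rho_j=w_jD_j^{2\alpha}/(16C_0).
$$

There are $W$ and $\delta$ such that, for any $T'$,

$$
\nu^M_{N_j}(\lambda)>w_j\qquad\forall\lambda\in\mathcal O,\ j\le J. \tag{5.2}
$$

Otherwise (5.2) would fail for one fixed $j$ along a cofinal set of pairs $(W,\delta)$, and Lemma 2.2 would give $\nu^*_{N_j}\le4w_j$. Decrease $\delta$ so that $\delta\max\rho_j<1$, and take $T'$ and $\Sigma$ from Lemma 2.3.

Select indices $0=j_1<\dots<j_b\le J$ by taking $j_{i+1}$ to be the first $j>j_i$ with $\rho_j>4\rho_{j_i}$, as long as there is one. Write $R_i=\rho_{j_i}$ and $R_0=0$. Since $w_j\rho_j=16C_0\rho_j^2D_j^{-2\alpha}$, summation of geometric series gives

$$
\sum_{j\le J}w_j\rho_j\le C\sum_iw_{j_i}R_i. \tag{5.3}
$$

**Step 2.** Define a function $\omega(\mu,\rho)$, smooth in $\rho\ge0$, as follows. It equals $\omega_{j_i}(\mu)$ on $[R_{i-1},R_i/2]$. On $[R_i/2,R_i]$, for $i<b$, it passes monotonically to $\omega_{j_{i+1}}(\mu)$ through convex combinations whose coefficients depend only on $\rho$. For $\rho\ge R_b/2$ it stays equal to $\omega_{j_b}(\mu)$. As the $\omega_j$ decrease with $j$, we have $\partial\omega/\partial\rho\le0$.

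Choose a smooth function $\Gamma$ with $\Gamma(0)=0$ whose derivative is supported in the intervals $(R_i/4,R_i/2)$. On the $i$th interval let $0\le\Gamma'\le w_{j_i}/2$ and $\int\Gamma'=w_{j_i}R_i/16$. Then each $\rho\le R_b$ has an index $j$ such that

$$
\rho\le\rho_j,\qquad\Gamma'(\rho)\le w_j/2,\qquad-\omega''_{\mu\mu}(\mu,\rho)\ge-\tfrac12\omega_j''(\mu). \tag{5.4}
$$

Let $\Omega\subset\mathcal O\times M$ be given by $|x|^2<R_b$ and

$$
g(\lambda,x):=2-A_\lambda[x]^2-\omega(\mu,|x|^2)-\Gamma(|x|^2)<0 .
$$

Since $\omega\le2$, we have $x\ne0$ on $\Omega$.

**Step 3.** Fix $(\lambda,x)\in\Omega$, and choose $j$ by (5.4) for $\rho=|x|^2$. By (5.2), there is a space of dimension at least $N_j-1$ of vectors $u\in M$ with $u\perp x$ and $A_\lambda[u]^2\le-w_j|u|^2$. For these $u$ and for $\xi\in E$,

$$
\begin{aligned}
g''&=-2A_\lambda[u]^2-4\langle A_\xi x,u\rangle-\omega''_{\mu\mu}[\xi]^2-2\Big(\frac{\partial\omega}{\partial\rho}+\Gamma'\Big)|u|^2\\
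&\ge\tfrac12w_j|u|^2-8w_j^{-1}|A_\xi x|^2-\tfrac12\omega_j''[\xi]^2 .
\end{aligned}
$$

Apply Lemma 2.1 to $A(t)x/\sqrt{\rho_j}$. After at most $C_0D_j$ conditions on $\xi$, we have $|A_\xi x|^2\le-w_j\omega_j''[\xi]^2/16$, and hence $g''\ge w_j|u|^2/2$. The admissible pairs form a space of dimension at least

$$
m-(k+2)-C_0D_j+N_j-1\ge m+2 .
$$

The function $|x|^2$ is convex, so Lemma 2.4 gives $H_{n-1}(\Omega)=0$.

Suppose that $\Gamma(R_b)>2$. Since $\Gamma(R_b/2)=\Gamma(R_b)$, $\omega\ge1$ and $\delta R_b<1$, the mapping $(\lambda,\sqrt{R_b/2}\,v)$ sends $\Sigma$ into $\Omega$. Its composition with $(\lambda,x)\mapsto x/|x|$ has odd degree. This contradicts $H_{n-1}(\Omega)=0$.

Thus $\sum w_{j_i}R_i\le32$, and (5.3) yields $\sum_{j\le J}D_j^{2\alpha}(\nu^*_{N_j})^2\le C$, with $C$ independent of $J$. The sequence $\nu_N^*$ is nonincreasing and bounded by $1$, and $2\alpha=2\sigma+1$. This gives (5.1). $\square$

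Theorems 3.1 and 5.1 together give the following description.

**Corollary 5.1.** *Let $a_1\ge a_2\ge\dots\ge0$. A problem satisfying the assumptions of §2.1, with $\nu_N(\lambda)\ge a_N$ for all $\lambda\in\Lambda$ and all $N$, exists if and only if*

$$
\sum_{N\ge1}N^{2s/d}a_N^2<\infty .
$$

*Remark.* In (5.1) the infimum is taken separately for each $N$. We do not know whether $\sum N^{2\sigma}\nu_N(\lambda)^2$ must be finite for a single $\lambda$. For a single multiplier, the estimate proved here is (4.1).

## REFERENCES

1. *A. V. Arutyunov*, "Second-order conditions in extremal problems. The abnormal points", Trans. Amer. Math. Soc., 350, 4341–4365 (1998).
2. *A. A. Milyutin*, "On quadratic conditions for an extremum for smooth problems with finite-dimensional image", in: Methods of the Theory of Extremal Problems in Economics [in Russian], Nauka, Moscow, 137–177 (1981).
3. *A. A. Agrachev*, "Topology of quadratic maps and Hessians of smooth maps", J. Soviet Math., 49, 990–1013 (1990).
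4. *A. Agrachev and A. Lerario*, "Systems of quadratic inequalities", Proc. London Math. Soc., 105, 622–660 (2012).
5. *A. V. Arutyunov and D. Yu. Karamzin*, "Necessary optimality conditions for abnormal problems with geometric constraints", Zh. Vychisl. Mat. Mat. Fiz., 47, No 3, 364–375 (2007).
6. *A. Arutyunov and F. L. Pereira*, "Second-order necessary optimality conditions for problems without a priori normality assumptions", Math. Oper. Res., 31, 1–12 (2006).
7. *J. F. Bonnans and A. Shapiro*, Perturbation Analysis of Optimization Problems, Springer, New York (2000).
8. *A. Barvinok and M. Rudelson*, "When a system of real quadratic equations has a solution", arXiv:2106.08119 (2021).
9. *A. Andreotti and T. Frankel*, "The Lefschetz theorem on hyperplane sections", Ann. of Math., 69, 713–717 (1959).
10. *Z. Allen-Zhu, Z. Liao and L. Orecchia*, "Spectral sparsification and regret minimization beyond matrix multiplicative updates", Proc. 47th ACM Symposium on Theory of Computing (2015).
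11. *L. Pesenti and A. Vladu*, "Discrepancy minimization via regularization", arXiv:2211.05509 (2022).
12. *M. Sh. Birman and M. Z. Solomyak*, "Estimates of singular numbers of integral operators", Russian Math. Surveys, 32, No 1, 15–89 (1977).
13. *I. Daubechies*, "Orthonormal bases of compactly supported wavelets", Comm. Pure Appl. Math., 41, 909–996 (1988).
14. *R. Bhatia*, Matrix Analysis, Springer, New York (1997).
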